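# Approximate Nash Equilibria with $n$ Players and $n$ Actions: A Tight $N^{\Theta(\log\log N)}$ Bound if End-of-Line Needs Exponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A normal-form game with $n$ players and $m$ actions has size $N=nm^n$. When $m$ is polynomial in $n$, sparse discretization gives a quasi-polynomial-time approximation scheme for Nash equilibria. Sampling improves its running time to $N^{O(\log\log N)}$. This paper shows that the remaining gap to polynomial time cannot be closed, assuming that End-of-Line on circuits of size $s$ needs time $2^{\Omega(s)}$.

Under that assumption there is a constant $\epsilon_0>0$ such that finding an $\epsilon_0$-Nash equilibrium takes time $N^{\Omega(\log m)}$. This holds for every unbounded $m=m(n)$ that meets a mild regularity condition, however slowly it grows. The bound is tight, up to the constant in the exponent, whenever $m\ge n^{\Omega(1)}$. For equilibria subject to one constraint, the same bound follows from the ordinary Exponential Time Hypothesis. The main technical result is an unconditional reduction that packs $\Omega(\log^2 m)$ gates into each player and uses no PCP theorem.

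## 1. Introduction

Ortiz (2014) proved that a uniform grid with $O(mk/\epsilon)$ values per probability represents every Nash equilibrium of a graphical game by a nearby $\epsilon$-Nash equilibrium. Here $k$ is the largest neighborhood size. For normal-form games, searching the grid takes time $(mn/\epsilon)^{O(mn)}$. He observed that this is a quasi-polynomial-time approximation scheme whenever $m=\mathrm{poly}(n)$; for fixed $m$, see also Daskalakis and Papadimitriou (2008). He noted that the existence of a polynomial-time approximation scheme (PTAS) was open, and he asked whether sparse discretization and sparse support can be combined into a better algorithm.

His paper singles out the regime in which the number of players drives the input size. Lower bounds are hard to obtain there, because the payoff table is almost as large as the search space. For $m=\mathrm{poly}(n)$ and constant $\epsilon$, the sparse-support algorithm of Babichenko, Barman, and Peretz (2014) runs in time $N^{O(\log\log N)}$.

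This paper proves a matching lower bound, assuming that End-of-Line needs exponential time (Hypothesis 1 below). Under that hypothesis, at a small constant accuracy:

- games with $n$ players and $n$ actions have complexity $N^{\Theta(\log\log N)}$;
- more generally, time $N^{\Omega(\log m)}$ is necessary for every regular unbounded $m(n)$, so none of these classes of games has a PTAS.

The same hypothesis rules out a hybrid algorithm whose exponent is polylogarithmic in $m$, $n$ and $1/\epsilon$, even for $m=n$. The reduction behind these statements is Theorem 1 in Section 6. The proofs are in the appendices.

## 2. Motivation

### 2.1 What is known

Lipton, Markakis, and Mehta (2003) gave a quasi-polynomial algorithm for a fixed number of players. Rubinstein (2016) proved a nearly matching lower bound of $m^{(\log m)^{1-o(1)}}$ for two players, under the Exponential Time Hypothesis for PPAD. Golowich (2026) obtained the nearly optimal dependence on $\epsilon$ for two players, using also the PCP-for-PPAD conjecture. Deng, Li, Wang, and Zhang (2026) amplify hardness for constantly many players. Padding with dummy players does not carry these results to the present regime: once $n\ge\log m$, the quantity $m^{\log m}$ is smaller than the input.

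The usual route to such bounds is a probabilistically checkable proof (PCP), followed by birthday repetition (Aaronson, Impagliazzo, & Moshkovitz, 2014; Braverman, Ko, & Weinstein, 2015; Babichenko, Papadimitriou, & Rubinstein, 2016). A recent preprint gives a PCP for PPAD with polylogarithmic overhead (OpenAI, 2026). For $m=\mathrm{poly}(n)$, however, the exponent of the known algorithm exceeds $\log N$ by only *one* factor of $\log n$. Even logarithmic overhead would erase the lower bound. The reduction given here has constant overhead.

### 2.2 A caveat about the hypothesis

For the same reason, the tight result uses a hypothesis with no logarithmic slack. It is the direct analogue, for End-of-Line, of the statement that satisfiability of size-$s$ circuits needs time $2^{\Omega(s)}$. It is stronger than Rubinstein's hypothesis, which allows polylogarithmic losses in the exponent. Section 5.3 records what follows from weaker assumptions.

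## 3. Preliminaries

### 3.1 Games and solution concepts

Write $[n]=\{1,\dots,n\}$. Logarithms are binary. A *normal-form game* gives each of $n$ players $m$ actions and a rational payoff table $M_i:[m]^n\to[0,1]$. There are $N=nm^n$ entries. Running times omit polynomial factors in the bit length of an entry.

A joint mixed strategy $p$ is a product distribution over actions. It is an *$\epsilon$-Nash equilibrium* if $M_i(p)\ge M_i(x_i,p_{-i})-\epsilon$ for every player $i$ and action $x_i$.

### 3.2 Complexity assumptions

An instance of *End-of-Line* is a pair of Boolean circuits $S,P:\{0,1\}^r\to\{0,1\}^r$ of fan-in at most two, with $P(0)=0\ne S(0)$. A solution is a string $z$ such that either $P(S(z))\ne z$, or $z\neq0$ and $S(P(z))\ne z$. The *size* $s$ of the instance is $r$ plus the number of gates.

**Hypothesis 1.** *For some $\beta>0$, no algorithm solves End-of-Line in time $O(2^{\beta s})$.*

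The *Exponential Time Hypothesis* (ETH) is the same statement for 3-SAT, where $s$ counts variables and clauses (Impagliazzo, Paturi, & Zane, 2001). Algorithms here are deterministic. So are the reductions, and hence randomized versions of the hypotheses give randomized lower bounds.

## 4. The Cost of Constant Accuracy

Call an integer function $m(n)\ge2$ *regular* if it is nondecreasing, unbounded, computable in time $\mathrm{poly}(n,\log m(n))$, and satisfies $\log m(n+1)=O(\log m(n))$. Up to rounding, $\log\log n$, $n$ and $2^n$ are examples.

**Corollary 1 (Lower Bound for Many-Player Games).** *There is an absolute constant $\epsilon_0>0$ with the following property. Assume Hypothesis 1, and let $m(n)$ be regular. Then, for some $c>0$, no algorithm finds an $\epsilon_0$-Nash equilibrium of every $n$-player $m(n)$-action game in time $O(N^{c\log m})$. In particular, these games have no PTAS.*

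## 5. Algorithmic Implications

### 5.1 Sparse support

Babichenko et al. (2014) prove the following; see also Babichenko and Peretz (2013). Start from any exact equilibrium and draw $O(\log(mn/\epsilon)/\epsilon^2)$ independent actions from each player's strategy. With positive probability, the empirical distributions form an $\epsilon$-Nash equilibrium. For constant $\epsilon$, enumerating all such distributions takes time $N^{O(\log m+\log n)}$. Together with Corollary 1, this gives the next statement.

**Corollary 2.** *Assume Hypothesis 1 and fix $0<\epsilon\le\epsilon_0$. For regular $m(n)\ge n^{\Omega(1)}$, the time complexity of finding an $\epsilon$-Nash equilibrium is $N^{\Theta(\log m)}$. If $m=n^{\Theta(1)}$, this is $N^{\Theta(\log\log N)}$.*

A normal-form game is a graphical game whose constraint hypergraph has hypertree width one. The lower bound therefore applies to that class too, when neighborhoods and action sets are unbounded.

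### 5.2 Combining sparse support with sparse discretization

The exponent of the grid search is logarithmic in $1/\epsilon$, and the exponent of the sparse-support search is polylogarithmic in $m$. Under Hypothesis 1, one algorithm cannot have both advantages.

**Corollary 3.** *Assume Hypothesis 1 and fix a rational $0<\gamma\le1/2$. For $n$-player $n$-action games and $\epsilon=\epsilon_0/\lfloor n^\gamma\rfloor^5$, finding an $\epsilon$-Nash equilibrium takes time $N^{\Omega(\epsilon^{-1/5}\log n)}$. In particular, no algorithm for these games runs in time $N^{\mathrm{polylog}(n/\epsilon)}$ for all $\epsilon$.*

### 5.3 Weaker assumptions

**Corollary 4.** *Fix an integer $j\ge1$ and let $m(n)=2^{\lceil\log n\rceil^j}$, or let $j=1$ and $m(n)=n$. If $\epsilon_0$-Nash equilibria of $n$-player $m(n)$-action games can be found in polynomial time, then End-of-Line can be solved in time $2^{O(s/(\log s)^j)}$.*

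Thus Rubinstein's hypothesis already excludes a PTAS for some quasi-polynomial $m(n)$.

## 6. Packing a Computation into Mixed Strategies

The preceding corollaries come from one unconditional reduction.

**Theorem 1 (Packing Theorem).** *There are absolute constants $\epsilon_0>0$ and $C$ such that the following holds for all integers $n,m\ge C$ and $1\le Q\le\sqrt m$. Every End-of-Line instance of size*
$$s\le Q\,n(\log m)^2/C$$
*can be transformed, in time $\mathrm{poly}(N)$, into an $n$-player $m$-action game. From any rational $(\epsilon_0/Q^5)$-Nash equilibrium of that game, a solution of the instance can be computed in time polynomial in $N$ and the encoding length of the equilibrium.*

The main case is $Q=1$. Its proof has three ingredients.

**Storage.** Two players store $\Theta(\log^2m)$ bits as a square array whose rows and columns are codewords. One player announces a random row and the other a random column. Their agreement at the crossing point certifies that the array is well defined.

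**Reading.** One sampled action says little about a specified stored bit. A best response can nevertheless recover it. A third player guesses the whole row containing the bit, and is paid for agreeing with the announced column. A player who also chooses which rows to guess can find a single violated constraint among many. This is what makes gap amplification and routing networks unnecessary.

**Control.** Two copies of the memory take turns copying each other, advancing a reversible computation by one instruction per cycle. A controller with constantly many players turns one way when the memory is valid and the other way when it is not. It can come to rest only at an end of a line.

Ortiz's grid represents *all* equilibria, so it can also answer questions about them. For such questions, storage and reading suffice, and the assumption becomes the standard one.

**Theorem 2 (Constrained Equilibria).** *Assume ETH and let $m(n)$ be regular. Given an $n$-player $m(n)$-action game with one marked action, consider the problem of distinguishing these two cases:*

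1. *some exact Nash equilibrium gives the marked action probability $0$;*
2. *every $\epsilon_0$-Nash equilibrium gives it probability at least $0.99$.*

*For some $c>0$, no algorithm solves this problem in time $O(N^{c\log m})$.*

This bound is also tight for $m\ge n^{\Omega(1)}$, because the sampling in Section 5.1 never enlarges a support.

## 7. Concluding Remarks and Open Problems

Under Hypothesis 1, enumerating sparse supports is optimal at small constant accuracy whenever $m\ge n^{\Omega(1)}$, up to the constant in the exponent. Three questions are not settled here.

- Is $N^{\Theta(\epsilon^{-2}\log m)}$ the right bound for many players when $m\ge n$ and $\epsilon$ tends slowly to zero? The exponent $1/5$ in Corollary 3 has not been optimized.
- How large can $\epsilon_0$ be? The constant obtained here is small.
- Can the hypothesis be stated in terms of the number $r$ of input bits, allowing circuits of any polynomial size?

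## Appendix A. Proof of Theorem 1

Sections A.1–A.6 construct and analyze a game $\Gamma$ whose payoffs are bounded by an absolute constant. Section A.7 introduces $Q$ and normalizes the payoffs. All implicit constants in this appendix are absolute.

### A.1 A local version of End-of-Line

A *pattern* is a conjunction of constantly many literals. A *rule* is a pattern together with a set of at most two coordinates to flip. The next lemma is a variant of Rubinstein's (2016) local End-of-Line. It uses reversible computation in the style of Bennett (1973).

**Lemma 1.** *From an End-of-Line instance of size $s$, one can construct in polynomial time a dimension $R=O(s)$ and three lists, each of length $O(R)$: forbidden patterns, forward rules and backward rules. Each coordinate is flipped by $O(1)$ rules. Call $x\in\{0,1\}^R$ valid if it matches no forbidden pattern. Then:*

1. *Each valid $x$ matches exactly one forward rule and one backward rule. Write $x^+$ and $x^-$ for the results of applying them.*
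2. *If $x$ and $x^+$ are valid, then $(x^+)^-=x$. If $x$ and $x^-$ are valid, then $(x^-)^+=x$.*
3. *The string $0$ is valid and $0^-$ is not.*
4. *Call a valid $x$ an end if $x^+$ is invalid, or if $x\ne0$ and $x^-$ is invalid. Every end yields a solution of the instance in polynomial time.*

*Proof.* By adding copy gates, assume that each circuit output is a gate. The data consist of $u,v\in\{0,1\}^r$, a string $A$ with one bit per gate of $S$, and a string $B$ with one bit per gate of $P$. An *instruction* adds to one bit, modulo 2, a function of at most two other bits. Each instruction is its own inverse.

The program $\Pi^+$ has four stages:

- add $u_i$ to $v_i$ for every $i$;
- evaluate the gates of $S$ on $u$ into $A$, in topological order;
- add the $i$th output bit in $A$ to $v_i$ for every $i$;
- evaluate the gates of $P$ on $v$ into $B$, in topological order.

The program $\Pi^-$ exchanges the roles of $(u,A,S)$ and $(v,B,P)$. Both programs have the same length $L=O(s)$.

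For $-L\le k\le L$, let $D(z,k)$ be the data obtained from $(z,z,0,0)$ by the first $|k|$ instructions of $\Pi^+$ if $k\ge0$, and of $\Pi^-$ if $k<0$. Then
$$D(z,L)=D(z',-L)\iff z'=S(z)\ \text{ and }\ z=P(z').\tag{1}$$

Add a cyclic clock $k$, with $L$ and $-L$ identified. Encode it by the $L$-bit string $\tau=1^k0^{L-k}$ for $k\ge0$, and $\tau=0^{L-|k|}1^{|k|}$ for $k\le0$. Consecutive clock values differ in one bit. The valid configurations are the pairs $(k,D(z,k))$ with $|k|<L$, together with the pairs $(L,D)$ in which $D$ has both forms in (1).

One instruction lies between any two consecutive clock values. The forward and backward rules for that step both execute the instruction and flip the appropriate clock bit. Two clock bits identify a given clock value, and the instruction reads at most two data bits. So each step needs $O(1)$ rules, and each coordinate is flipped in $O(1)$ steps. This proves (1) and (2) of the lemma.

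Next we express validity by patterns. A clock string is legal exactly when there is no $j$ with $\tau_j\ne\tau_1=\tau_{j+1}$. For a legal clock and $1\le j\le L$:

- $k\in[j,L]$ exactly when $\tau_1=\tau_j=1$;
- $k\in[-L,-j]$ exactly when $\tau_L=\tau_{L+1-j}=1$;
- $k=0$ exactly when $\tau_1=\tau_L=0$.

For $k\in[0,L]$, the data equal $D(u,k)$ exactly when the following conditions hold. A gate bit is zero before its instruction, and afterwards equals the gate applied to its input bits. The bit $v_i$ equals $u_i$ before its first instruction, zero between its two instructions, and the $i$th output bit in $A$ afterwards. Impose the symmetric conditions for $k\in[-L,0]$, so that both sets apply at $k=\pm L$. Each condition involves $O(1)$ clock and data bits. Hence $O(R)$ patterns suffice.

By equation (1), a valid configuration has an invalid successor exactly when it is $(L-1,D(z,L-1))$ with $P(S(z))\ne z$. It has an invalid predecessor exactly when it is $(1-L,D(z,1-L))$ with $S(P(z))\ne z$. The string $z$ appears as $u$ in the first case and as $v$ in the second. The second case includes $z=0$. Negate coordinates so that this known configuration becomes the all-zero string. Statements (3) and (4) follow. ∎

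### A.2 Arrays of codewords

We use the lossless expanders of Capalbo, Reingold, Vadhan, and Wigderson (2002), in the following form. There are constants $a$ and $\alpha\in(0,1)$ such that, for every sufficiently large power of two $\nu$, one can construct in polynomial time a bipartite multigraph with $\nu$ left vertices of degree $a$ and $\nu/4$ right vertices. In this graph, each set $U$ of at most $\alpha\nu$ left vertices has at least $3a|U|/4$ neighbors. We take $\alpha$ rational.

Split the right vertices into at most $\nu/2$ *checks*, each of degree at most $4a$. This preserves expansion. Counting edges gives
$$|U|\le\alpha\nu\ \Longrightarrow\ \text{at least }a|U|/2\text{ checks have exactly one edge to }U.\tag{2}$$

Let $\mathcal C\subseteq\mathbb F_2^\nu$ be the code defined by these parity checks (Sipser & Spielman, 1996). Its dimension $\ell$ is at least $\nu/2$. By (2), nonzero codewords have weight greater than $\alpha\nu$. Order the coordinates so that projection onto the first $\ell$ of them is a bijection from $\mathcal C$ to $\mathbb F_2^\ell$.

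The tensor code $\mathcal C\otimes\mathcal C$ consists of the arrays whose rows and columns all lie in $\mathcal C$. Each $\ell\times\ell$ binary array is the top-left corner of exactly one of them.

The following lemma and its argument are essentially due to Dinur, Sudan, and Wigderson (2006).

**Lemma 2.** *Let $A$ and $B$ be $\nu\times\nu$ arrays, with the rows of $A$ and the columns of $B$ in $\mathcal C$. Suppose they differ in at most $\theta\nu^2$ entries, where $\theta\le\alpha^2/(16a)$. Then some $W\in\mathcal C\otimes\mathcal C$ agrees with $A$ on all but $8a\theta\nu/\alpha$ rows.*

*Proof.* Put $E=A+B$. Let $T$ be the set of rows of $E$ of weight greater than $\alpha\nu/(4a)$. Then $|T|\le4a\theta\nu/\alpha\le\alpha\nu/4$.

Consider a check not adjacent to $T$, and add up the rows it specifies. The sum is zero in $B$ and a codeword in $A$. The sum in $E$ is therefore a codeword of weight at most $\alpha\nu$, so it is zero. Thus every column of $E$ satisfies the check.

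Call a set $U$ of row indices *closed* if every check with exactly one edge to $U$ is adjacent to $T$. The support of each column of $E$ is closed, and unions of closed sets are closed. By (2), a closed set of size at most $\alpha\nu$ has size at most $2|T|\le\alpha\nu/2$.

Let $J$ be the set of columns of $E$ of weight at most $\alpha\nu/2$. At most $2\theta\nu/\alpha\le\alpha\nu$ columns lie outside $J$. Adding the supports of the columns in $J$ one at a time shows that their union $U$ has size at most $2|T|$.

Put $I=[\nu]\setminus U$. The arrays $A$ and $B$ agree on $I\times J$. Their common restriction lies in $\mathcal C|_I\otimes\mathcal C|_J$, so it extends to some $W\in\mathcal C\otimes\mathcal C$. For $i\in I$, the $i$th rows of $A$ and $W$ are codewords that differ in at most $\alpha\nu$ places. They are therefore equal. ∎

### A.3 Storing and reading a configuration

Pad the configurations of Lemma 1 with coordinates required to be zero, so that $R=H\ell^2$ with $H=O(1+s/\nu^2)$. Divide the coordinates into $H$ square blocks. Let $W_h(x)\in\mathcal C\otimes\mathcal C$ encode block $h$ of $x$. This map is linear.

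Let $w$ be a constant that bounds the number of literals in every pattern used below. Set
$$\eta=\frac{\alpha}{100w}.$$
Choose a rational constant $0<\lambda\le\eta/4$ small enough for Claim 2. Finally, choose a constant $\epsilon>0$ small enough in terms of all the other constants. **Through Section A.6, probabilities refer to an arbitrary fixed $\epsilon$-Nash equilibrium of $\Gamma$.**

A *register* has two *storage players* for each block. The row player chooses $(i,\rho)\in[\nu]\times\mathcal C$, and the column player chooses $(j,\chi)\in[\nu]\times\mathcal C$. They *agree* if $\rho_j=\chi_i$.

Each storage player has a *guard*, as in Althöfer (1994) and Babichenko et al. (2016). The guard chooses $I\subseteq[\nu]$. If the storage player's index is $i$, the guard receives $\mathbf 1[i\in I]-|I|/\nu$. The storage player receives the negative of this amount, plus $\lambda$ times a *score* in $\{0,1\}$. The score is defined in Section A.5.

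**Claim 1.** *Each storage player's index is within $2\lambda$ of uniform in total variation distance.*

*Proof.* A uniform index guarantees the storage player an expected payoff of at least zero. So the guard's expected payoff is at most $\lambda+\epsilon$. The guard's best-response payoff equals the total variation distance, which is therefore at most $\lambda+2\epsilon\le2\lambda$. ∎

An action of a storage player for block $h$ is *correct for $x$* if its word is the indicated row or column of $W_h(x)$. We use two levels of accuracy.

- A register **shows** $x$ if each of its storage players is correct for $x$ with probability at least $1-\eta$.
- It **holds** $x$ if each is correct with probability at least $1-\lambda$.

Holding implies showing. Distinct tensor codewords differ in more than $\alpha\nu$ rows, and $\alpha-2\lambda>2\eta$. Hence a register shows at most one string.

**Claim 2.** *If the two players of every block disagree with probability at most $4\lambda$, then the register shows some string.*

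*Proof.* Fix a block. Reweight both strategies so that their indices are uniform, keeping the conditional distributions of the words. Use any word at an index of probability zero. Each strategy moves by at most $2\lambda$ in total variation, so the disagreement probability is now at most $8\lambda$.

Form an array $A$ by choosing, for each row index, a codeword that minimizes disagreement with the column player. Form $B$ by choosing, for each column index, a codeword that minimizes disagreement with $A$. Then $A$ has disagreement at most $8\lambda$ both with the column player and with $B$.

Lemma 2 gives a tensor codeword $W$ that agrees with $A$ outside an $O(\lambda)$ fraction of the rows. The column player thus has disagreement $O(\lambda)$ with $W$. A wrong column differs from the right one in more than an $\alpha$ fraction of its entries, so that player is incorrect with probability $O(\lambda)$.

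It follows that the row player has disagreement $O(\lambda)$ with $W$, and so is also incorrect with probability $O(\lambda)$. Undoing the reweighting adds at most $2\lambda$. For small enough $\lambda$, both errors are at most $\eta$. ∎

A candidate $\rho\in\mathcal C$ for row $i$ of block $h$ *passes against* a register if $\rho_j=\chi_i$, where $(j,\chi)$ is the action of that block's column player. Candidates for columns are tested symmetrically. If the register shows $x$, then Claim 1 gives, for **every** $h$ and $i$,
$$\Pr[\rho\text{ passes}]\ \begin{cases}\ge1-\eta&\text{if $\rho$ is row $i$ of }W_h(x),\\ \le1-\alpha+2\eta&\text{otherwise.}\end{cases}\tag{3}$$
In particular, a shown string can be recovered from the equilibrium by maximizing this probability for each row.

A *detector* is a player assigned a list of $O(\ell^2)$ patterns over the bits of one or two registers. Its action "none" pays $-\alpha/2$. Any other action names a pattern and supplies, for each literal, a candidate codeword for the row containing that literal's bit. The candidate must give the bit the value required by the literal. The payoff is minus the number of candidates that fail their tests. A detector has $2^{O(\nu)}$ actions.

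**Claim 3.** *Suppose that the registers read by a detector show strings. With probability at least $1-\lambda$, the detector names a pattern matched by those strings if its list has one, and plays "none" otherwise.*

*Proof.* By (3), a matched pattern with the true rows has expected payoff at least $-w\eta\ge-\alpha/4$. An action naming an unmatched pattern includes a wrong row, so it has expected payoff at most $-\alpha+2\eta\le-3\alpha/4$. Each action excluded by the claim is thus at least $\alpha/4$ worse than a best response. These actions have total probability at most $4\epsilon/\alpha\le\lambda$. ∎

### A.4 Flags

The *value* of a two-action player is its probability of playing 1.

**Claim 4.** *Given events $E_1,\dots,E_q$ determined by existing players' actions, one can add $2q$ two-action players, one of which is called the flag, such that:*

- *the flag has value at most $\eta$ if every event has probability at most $2\lambda$;*
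- *the flag has value at least $1-\eta$ if some event has probability at least $4\lambda$.*

*Proof.* *Sensor* $j$ receives $\mathbf 1[E_j]$ for action 1 and $3\lambda$ for action 0. If $\Pr[E_j]\notin(2\lambda,4\lambda)$, it plays its worse action with probability at most $\epsilon/\lambda\le\eta$.

*Relay* $j$ receives $1/2$ for action 0. For action 1 it receives the Boolean OR of the actions of sensor $j$ and relay $j-1$, the latter omitted when $j=1$. If its inputs have values at most $\eta$, its own value is at most $4\epsilon\le\eta$. If an input has value at least $1-\eta$, its value is at least $1-4\epsilon\ge1-\eta$. The last relay is the flag. ∎

The game $\Gamma$ has two registers, $X$ and $Y$, and six flags.

**Validity.** For $Z\in\{X,Y\}$, distribute the forbidden patterns among $O(H)$ detectors reading $Z$. Apply Claim 4 to the events that a block's players disagree and the events that one of these detectors names a pattern. Let $f_Z$ be the flag's value. Claims 2–4 give
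$$\begin{aligned}Z\text{ holds a valid string}&\ \Longrightarrow\ f_Z\le\eta,\\ f_Z<1-\eta&\ \Longrightarrow\ Z\text{ shows a valid string}.\end{aligned}\tag{4}$$

**Zero.** Let $o_Z$ be one minus the value of the flag for the events that a storage player of $Z$ announces a nonzero word. Then
$$Z\text{ holds }0\ \Longrightarrow\ o_Z\ge1-\eta,\qquad o_Z>\eta\ \Longrightarrow\ Z\text{ shows }0.\tag{5}$$

**Consistency.** The condition $y\ne x$ is a disjunction of $O(R)$ patterns. For valid $x$, so is the condition $y\ne x^+$, because each bit of $x^+$ depends on $O(1)$ bits of $x$. Use $O(H)$ detectors and one flag for each condition, and call the flags' values $d_0$ and $d_1$. If $X$ shows a valid $x$ and $Y$ shows $y$, then
$$\begin{aligned}&d_0\le\eta\text{ if }y=x,&&\text{and }d_0\ge1-\eta\text{ otherwise};\\ &d_1\le\eta\text{ if }y=x^+,&&\text{and }d_1\ge1-\eta\text{ otherwise}.\end{aligned}\tag{6}$$

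### A.5 Writing a configuration

For each block $h$, add a detector that reads $X$ and whose list consists of the forward rules that flip a coordinate of that block. Its action determines an array $\Delta_h^+$. This array is $W_h$ applied to the indicator vector of the named rule's flip set, or zero if the action is "none". If $X$ shows a valid $x$, then Lemma 1 and Claim 3 give
$$\Pr\big[\Delta_h^+=W_h(x)+W_h(x^+)\big]\ge1-\lambda.$$
Define $\Delta^-_h$ in the same way, from $Y$ and the backward rules.

Three two-action *signal players* choose bits $(\hat g,\hat b,\hat t)$, called the *command*. A row player of block $h$ with action $(i,\rho)$ scores 1 under the condition in the table, and 0 otherwise. Column players are treated symmetrically.

| Command | Player in $X$ | Player in $Y$ |
|---|---|---|
| $\hat g=0$ | $\rho=0$ | $\rho=0$ |
| $\hat g=1,\ \hat b=0$ | $\rho$ passes against $X$ | $\rho+\hat t\cdot\mathrm{row}_i(\Delta_h^+)$ passes against $X$ |
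| $\hat g=1,\ \hat b=1$ | $\rho+\hat t\cdot\mathrm{row}_i(\Delta_h^-)$ passes against $Y$ | $\rho$ passes against $Y$ |

Say that a command *asks register $Z$ for the string $z$* in any of these situations:

- $\hat g=0$ and $z=0$;
- the test for $Z$ involves no $\Delta$ and is against a register that shows $z$;
- the test for $Z$ involves $\Delta^+$, register $X$ shows a valid $x$, and $z=x^+$;
- the test for $Z$ involves $\Delta^-$, register $Y$ shows a valid $y$, and $z=y^-$.

A test with $\hat t=0$ is considered to involve no $\Delta$.

**Claim 5.** *If the command asks $Z$ for $z$ with probability at least $1-3\eta$, then $Z$ holds $z$.*

*Proof.* Fix a storage player of $Z$ and an index. Condition on a command that asks $Z$ for $z$; by independence, this does not affect the other players' distributions. By (3) and the bound on $\Delta_h^\pm$, the correct word has expected score at least $1-2\eta$. Every other word has expected score at most $1-\alpha+3\eta$.

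Without the conditioning, the correct word's advantage is at least
$$(1-3\eta)(\alpha-5\eta)-3\eta\ge\alpha/2.$$
The player can replace every wrong word by the correct one while keeping the index. This leaves the guard term unchanged. So the probability of a wrong word is at most $2\epsilon/(\alpha\lambda)\le\lambda$. ∎

### A.6 The controller

We use a standard gadget (Daskalakis, Goldberg, & Papadimitriou, 2009).

**Claim 6.** *Fix a continuous function $\Phi:[0,1]^q\to[0,1]$. For small enough $\epsilon$, constantly many two-action players with bounded payoffs can force an output player's value to be within $\eta/2$ of $\Phi$ applied to the values of $q$ input players. The output may also be an input.*

*Proof.* First let $G$ be a multilinear polynomial in the values of players other than the output. An auxiliary player receives $G$, evaluated at those players' actions, for action 1. For action 0 it receives the output player's action. The output player receives 1 for matching the auxiliary player and 0 otherwise.

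Let $\bar G$ be $G$, evaluated at the values and truncated to $[0,1]$. Suppose the output value is below $\bar G-4\epsilon$. Then the auxiliary value is at least $3/4$, so the output value is at least $1-2\epsilon$, a contradiction. The other direction is symmetric. Thus the output is within $4\epsilon$ of $\bar G$.

In particular, values can be copied. Approximate $\Phi$ within $\eta/4$ by a rational polynomial. Make the polynomial multilinear by replacing each power of an input with a product of distinct copies of that input. The additional error is $O(\epsilon)$. ∎

Following a line by means of a displacement field goes back to Hirsch, Papadimitriou, and Vavasis (1989). Rubinstein (2016) combines it with alternating updates of encoded copies. Here the field has only two coordinates.

Two players' values, rescaled affinely, define a point $c=(c_1,c_2)\in[-1,1]^2$. Let $\mathrm{ramp}(\xi;u,v)$ be 0 for $\xi\le u$, 1 for $\xi\ge v$, and linear in between. Define
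$$g=\mathrm{ramp}(\|c\|_\infty;\tfrac14,\tfrac12),\qquad b=\mathrm{ramp}(c_2;-\tfrac12,\tfrac12),\qquad t=\mathrm{ramp}(c_1;\tfrac12,\tfrac34),$$
$$\kappa_X=1-\mathrm{ramp}(c_2;\tfrac12,\tfrac34),\qquad\kappa_Y=\mathrm{ramp}(c_2;-\tfrac34,-\tfrac12).$$
The first three quantities set the command. The last two determine which registers are inspected. Next define an error level $e$, a rotation speed $\omega$, and a push $\pi$ away from the start of the line:
$$e=\max\big\{\kappa_Xf_X,\ \ \kappa_Yf_Y,\ \ \kappa_Yo_Y,\ \ \kappa_X\kappa_Y\big((1-t)d_0+td_1\big)\big\},$$
$$\omega=2-4e,\qquad\pi=4\min(o_X,o_Y)\big(1-\mathrm{ramp}(c_1;\tfrac14,\tfrac12)\big).$$
Note that $|\omega|\le2$ and $\pi\ge0$. The field is
$$F_1=c_1-\omega c_2+\pi,\qquad F_2=c_2+\omega c_1.$$

All of these are fixed continuous functions of eight players' values. Use Claim 6 to keep the values of the signal players within $\eta$ of $g$, $b$ and $t$. Use it also to keep each $c_i$ within $\eta$ of the truncation of $c_i+F_i$ to $[-1,1]$. The latter condition implies
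$$F_i>\eta\ \Longrightarrow\ c_i\ge1-\eta,\qquad F_i<-\eta\ \Longrightarrow\ c_i\le-1+\eta.\tag{7}$$

This completes $\Gamma$. It has $O(H)$ players, each with $2^{O(\nu)}$ actions.

**Lemma 3.** *In every $\epsilon$-Nash equilibrium of $\Gamma$, one of the registers shows an end.*

*Proof.* Suppose that neither does.

**Step 1: $\pi\le4\eta$.** Otherwise $c_1<1/2$ and $o_X,o_Y>\eta$. Then $t=0$, and both registers show 0 by (5). Every command with $\hat t=0$ asks both registers for 0, so both hold 0. Consequently $o_X,o_Y\ge1-\eta$ and $f_X\le\eta$.

We show that $F_1>\eta$, which contradicts (7). If $c_1\le1/4$, then $F_1\ge-3+4(1-\eta)>\eta$. If $c_1>1/4$, there are three cases.

- If $c_2\ge1-\eta$, then $e\ge o_Y\ge1-\eta$. So $\omega<0$ and $F_1>1/4$.
- If $c_2\le-1+\eta$, then $e=f_X\le\eta$. So $\omega>0$ and $F_1>1/4$.
- Otherwise $|F_2|\le\eta$ by (7). Since $F_1+\omega F_2=(1+\omega^2)c_1+\pi$, we get $F_1\ge1/4-2\eta>\eta$.

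**Step 2: $\|c\|_\infty\ge1-\eta$, and hence $g=1$.** Otherwise $|F_1|,|F_2|\le\eta$ by (7). The identities
$$(1+\omega^2)c_1=(F_1-\pi)+\omega F_2,\qquad(1+\omega^2)c_2=F_2-\omega(F_1-\pi)$$
and Step 1 give $\|c\|_\infty\le11\eta<1/4$. Then $g=0$, so both registers hold 0 by Claim 5. Now (5) gives $\pi\ge4(1-\eta)$, contrary to Step 1.

**Step 3: $e\le\eta$ or $e\ge1-\eta$.** Assume $e<1-\eta$. By Step 2, whenever $|c_2|<3/4$ the point $c$ is in one of two places. It is *on the left*, with $c_1\le-1+\eta$ and $t=0$, or *on the right*, with $c_1\ge1-\eta$ and $t=1$.

*Case $c_2\le-1/2$.* Here $b=0$ and $\kappa_X=1$. By (4), $X$ shows a valid $x$, and by Claim 5 it holds $x$. If $\kappa_Y=0$, then $e=f_X\le\eta$, as required. Otherwise $c$ is on the left or the right, and Claim 5 shows that $Y$ holds $x$ or $x^+$, respectively. The string $x^+$ is valid because $x$ is not an end.

*Case $c_2\ge1/2$.* Here $b=1$ and $\kappa_Y=1$. As before, $Y$ holds a valid $y$. Since $o_Y\le e<1-\eta$, property (5) gives $y\ne0$, and then $o_Y\le\eta$. If $\kappa_X=0$, it follows that $e\le\eta$. Otherwise $X$ holds $y$ on the left and $y^-$ on the right. The string $y^-$ is valid because $y$ is nonzero and not an end. Moreover, $(y^-)^+=y$.

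*Case $|c_2|<1/2$.* Here $\kappa_X=\kappa_Y=1$, so the registers show valid strings $x$ and $y$. By (6), $y=x$ on the left. On the right, $y=x^+$, and hence $x=y^-$. Every command with $\hat g=1$ and $\hat t=t$ therefore asks $X$ for $x$ and $Y$ for $y$, whatever the value of $\hat b$. By Claim 5, the registers hold these strings.

In each case not yet finished, the registers hold valid strings $x$ and $y$, with $y=x$ on the left and $y=x^+$ on the right. Thus $f_X,f_Y,d_t\le\eta$.

Also $y\ne0$. On the left, $y=0$ would give $\pi\ge4(1-\eta)$, contrary to Step 1. On the right, $y^-=x$ is valid, whereas $0^-$ is not. So $o_Y\le\eta$ by (5), and $e\le\eta$.

**Step 4: the contradiction.** By Step 3, $|\omega|\ge2-4\eta$. Put $F'=(c_1-\omega c_2,\ c_2+\omega c_1)$. Step 1 and (7) give
$$F_i'>5\eta\ \Longrightarrow\ c_i\ge1-\eta,\qquad F_i'<-5\eta\ \Longrightarrow\ c_i\le-1+\eta.$$
These conditions on the numbers $c_1,c_2,\omega$ are preserved by quarter turns of $c$. They are also preserved by negating both $c_2$ and $\omega$. By Step 2, we may therefore assume that $c_1\ge1-\eta$ and $\omega\ge2-4\eta$.

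Then $F_2'\ge1-6\eta>5\eta$, so $c_2\ge1-\eta$. This gives $F_1'\le-1+6\eta<-5\eta$, so $c_1\le-1+\eta$, a contradiction. ∎

### A.7 Merging players and counting

The last step is the "lawyer" construction of Daskalakis et al. (2009). Divide the players of $\Gamma$ outside the controller into these classes: row players, column players, guards, detectors, sensors, odd relays and even relays. Cut each class into as few groups of at most $Q$ members as possible. Put each controller player, including the signal players, in a group by itself. There are $O(1+H/Q)$ groups.

Fix a player of $\Gamma$ and one of its actions. By the definitions above, its payoff is a sum of $O(1)$ bounded terms. The other players appearing in any one term belong to distinct groups, all different from the player's own. At most two of those groups have more than one member.

Replace each group $J$ by a *lawyer* and an *umpire*. The lawyer chooses a member of $J$ and an action for that member. The umpire chooses a member, and receives 1 if the lawyer chose the same one and 0 otherwise.

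The lawyer's *simulated payoff* is obtained from the chosen member's payoff, term by term. For each other player appearing in a term, say from group $J'$, multiply the term by
$$|J'|\cdot\mathbf 1[\text{the lawyer of }J'\text{ chooses that player}].$$
The simulated payoff has absolute value $O(Q^2)$. For a small rational constant $\zeta>0$, the lawyer receives $\zeta Q^{-4}$ times the simulated payoff, minus the umpire's payoff.

Consider a $(\zeta^2Q^{-5})$-Nash equilibrium of the new game. The lawyer can choose a member uniformly, so the umpire's expected payoff is at most $1/|J|+O(\zeta Q^{-2})$. The umpire's equilibrium condition gives the same bound on the probability $q_j$ that the lawyer chooses member $j$. These probabilities sum to one, so
$$|J|\,q_j=1+O(\zeta)\qquad\text{for every }j\in J.$$

Give each member the lawyer's action distribution conditional on choosing that member. This defines a joint mixed strategy of $\Gamma$. For every member and action, the expected simulated payoff is within $O(\zeta)$ of the expected payoff in $\Gamma$. The lawyer may change the conditional strategy of a single member. Hence that member's gain from deviating in $\Gamma$ is at most
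$$O(\zeta)+\frac{\zeta^2Q^{-5}}{\zeta Q^{-4}q_j}=O(\zeta).$$
Choose $\zeta$ so that this is at most $\epsilon$ and all payoffs lie in $[-2,1]$. Rescale the payoffs to $[0,1]$ and take $\epsilon_0\le\zeta^2/3$.

Choose a power of two $\nu=\Theta(\log m)$ small enough that each player of $\Gamma$ has at most $\sqrt m$ actions. Each lawyer then has at most $Q\sqrt m\le m$ actions. The number of players is
$$O\!\left(1+\frac{s}{Q(\log m)^2}\right),$$
which is at most $n$ when $C$ is large enough. Add dummy players and duplicate actions to reach exactly $n$ and $m$. Merging duplicate actions preserves approximate equilibria.

Each payoff entry is computable in time $\mathrm{poly}(n,m)$, so all the tables can be written in time $\mathrm{poly}(N)$. Given an $(\epsilon_0/Q^5)$-Nash equilibrium, form the conditional strategies and decode both registers using (3). By Lemma 3, one of the two decoded strings is an end, and this can be checked directly. Lemma 1 converts it into a solution of the End-of-Line instance. ∎

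## Appendix B. Proofs of the Remaining Statements

**Corollary 1.** Given an instance of size $s$, take the least $n\ge C$ such that $m=m(n)\ge C$ and $n(\log m)^2\ge Cs$. Regularity gives $n(\log m)^2=O(s)$. Since $\log N\le2n\log m$, we have
$$N=2^{O(s/\log m)}.\tag{8}$$
Apply Theorem 1 with $Q=1$. Because $m\to\infty$, constructing the game takes time $2^{o(s)}$. An algorithm running in time $O(N^{c\log m})$, followed by decoding, would then solve End-of-Line in time $2^{O(cs)+o(s)}$. For small $c$ this contradicts Hypothesis 1. ∎

**Corollary 3.** Put $m=n$ and $Q=\lfloor n^\gamma\rfloor$, and take the least $n\ge C$ with $Qn(\log n)^2\ge Cs$. Then $N^{Q\log n}=2^{O(s)}$ and $Q=\Theta(\epsilon^{-1/5})$. Apply Theorem 1 and conclude as above. ∎

**Corollary 4.** Choose $n$ as in the proof of Corollary 1. Then $\log n=\Theta(\log s)$, so (8) gives $\mathrm{poly}(N)=2^{O(s/(\log s)^j)}$. ∎

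**Theorem 2.** Take a 3-CNF formula with $s$ variables and clauses in total. Its forbidden patterns are the negations of its clauses. Build one register $X$, with its guards and its validity flag $f_X$. Each storage player scores 1 when it agrees with its partner. Mark action 1 of the flag. Claims 1–4 hold for any definition of the score, so (4) applies.

If the formula is unsatisfiable, (4) gives $f_X\ge1-\eta\ge0.99$ in every $\epsilon$-Nash equilibrium.

Suppose instead that $x$ satisfies the formula. Let each storage player choose a uniform index and the word correct for $x$. Let every guard choose the empty set, every detector play "none", and every sensor and relay play 0.

Each storage player then has the largest possible score, and each guard is indifferent. Naming a pattern gives a detector expected payoff at most $-\alpha$, which is worse than "none". All monitored events have probability zero, so the sensors and relays are also best responding. This is an exact equilibrium in which the marked action has probability zero.

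With $\nu=\Theta(\log m)$, the game has $O(1+s/(\log m)^2)$ players and at most $m$ actions per player. Rescale its payoffs to $[0,1]$, decreasing the absolute constant $\epsilon_0$ if necessary. Pad with dummy players and duplicates of unmarked actions. The choice of parameters in the proof of Corollary 1 now gives the stated bound under ETH. ∎
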